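# Detection of Sparse Mixtures: The Case of Quantized Colored Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In white Gaussian noise, one well-chosen bit per sample preserves the detection boundary of a sparse mixture. We ask how large the alphabet must be when the noise is colored. For stationary Gaussian noise with a continuous positive spectrum, we find the polynomial order of the optimal log-error probability under arbitrary finite-alphabet quantization. Three levels always match unquantized data, both in this order and in the detection boundary. Two levels match the boundary only if the noise is white. If the partial correlations are nonnegative, no binary quantizer improves on the white-noise boundary. For first-order autoregressive noise we obtain the best one-bit boundary in closed form. It depends on the sign of the correlation and can jump as the sparsity varies.**

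***Index Terms*—Sparse detection, quantization, correlated noise, detection boundary, large deviations**

## I. Introduction

Suppose that a fraction $n^{-\beta}$ of $n$ Gaussian noise samples may have been shifted by $\sqrt{2r\log n}$, where $1/2<\beta<1$. In white noise, the shifts are detectable above the Ingster–Donoho–Jin boundary $r=r_0(\beta)$ and undetectable below it [1], [2]. Large deviation formulas for general i.i.d. mixtures appear in [3], [4], and rates of decay of the errors in [5]. Ligo, Moustakides and Veeravalli [6] developed the finite alphabet theory and applied it to one-bit data. They showed that a fixed threshold is useless for $\beta>1/2$, whereas a growing threshold reaches $r_0(\beta)$ for $\beta\ge3/4$. Adaptive tests built on quantizers followed in [7].

Correlation makes the unquantized problem easier. Hall and Jin [8] proved that, for smooth positive spectra, it lowers the boundary to $r_0(\beta)/\omega$, where $1/\omega$ is the variance of one noise sample given all the others. Their test filters the real-valued data, which is no longer possible once every sensor has quantized its own reading. We ask how much of this gain survives quantization. Quantized detection with dependent data has been studied for signals that are not sparse [9], [10], and single thresholds need not be optimal there [9]. We therefore allow arbitrary measurable cells. We know of no earlier detection boundary for quantized sparse mixtures in colored noise.

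Sec. III gives a variational formula for the rate under any finite alphabet, and Sec. IV attains it with a block version of the divergence test of [6]. Sec. V optimizes the quantizer. Three levels keep the whole gain of [8]. Two levels lose part of it for every nonwhite spectrum, and all of it when the partial correlations are nonnegative. We also show that the limitation of fixed quantizers found in [6] persists for positive spectra but disappears for oversampled noise.

## II. Problem Setup

Let $(\xi_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariances $\gamma_t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\nu}w(\nu)\,d\nu$ and $\gamma_0=1$. Except in Thm 5.3, $w$ is continuous and strictly positive. Let $\omega_t$ be the Fourier coefficients of $1/w$, and put $\omega=\omega_0$ and $\kappa=\max w/\min w$. Then $\omega\ge1$, with equality only for white noise.

For $t=1,\dots,n$, the hypotheses are

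$$\mathsf H_{0,n}:\ X_t=\xi_t, \tag{1}$$

$$\mathsf H_{1,n}:\ X_t=\xi_t+\mu_nB_t. \tag{2}$$

The $B_t$ are i.i.d. Bernoulli$(\epsilon_n)$ and independent of $\xi$. We take $\epsilon_n=n^{-\beta}$ with $1/2<\beta<1$, and $\mu_n=\sqrt r\,\lambda_n$ with $r>0$ and $\lambda_n=\sqrt{2\log n}$. The detector sees $Y_t=q_n(X_t)$, where $q_n$ is a measurable map into a fixed alphabet $\mathcal X$ of size $K$.

Let $\mathsf P_e(n)$ be the least sum $\mathsf P_{\rm FA}(n)+\mathsf P_{\rm MD}(n)$ of the false alarm and miss probabilities. It is attained by the oracle likelihood ratio test. We say that a number $\mathcal E$ *bounds the rate* if

- $\mathsf P_e(n)\to1$ when $\mathcal E<0$, and
- $-\log\mathsf P_e(n)\le n^{\mathcal E+o(1)}$ when $\mathcal E\ge0$.

It *gives the rate* if, in addition, $-\log\mathsf P_e(n)=n^{\mathcal E+o(1)}$ when $\mathcal E>0$.

Let $\Sigma=(\gamma_{s-t})$ and $\Omega=\Sigma^{-1}=(\omega_{s-t})$. A set in the subscript denotes a principal submatrix. We equip $\ell^2(\mathbb Z)$ with the equivalent norm $\|x\|^2=x^\top\Omega x$ and its inner product. The coordinate vector $e_0$ has $\|e_0\|^2=\omega$, and $\gamma=(\gamma_t)$ has $\|\gamma\|=1$. For finite $S$ we use the standard facts

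$$\min\{\|x\|^2:x_S=z\}=z^\top\Sigma_S^{-1}z, \tag{3}$$

$$\Big(\sum_{t\in S}h_tx_t\Big)^2\le \operatorname{Var}\Big(\sum_{t\in S}h_t\xi_t\Big)\|x\|^2. \tag{4}$$

The unique minimizer in (3), the *minimal extension* of $z$, is $x_t=\mathsf E[\xi_t\mid\xi_S=z]$. Prescribing one more coordinate raises (3) by its squared distance from its conditional mean, divided by its conditional variance.

## III. Oracle Rate Analysis

We begin with the functions in which the rates are expressed. Let

$$\Phi(a,b)=\min\{1-\beta-b,\ 1-2\beta-2b+a\}. \tag{5}$$

The two terms correspond to the strong and weak signals of [6]. Note that $\Phi(a+g,b+g)=\Phi(a,b)-g$. For $\theta\ge0$ define

$$F_\theta(r)=\max_{s\ge0}\big\{\Phi\big(s^2,(s-\sqrt r)_+^2\big)-\theta s^2\big\}. \tag{6}$$

Write $\Phi(a,b)=\min_{1\le k\le2}\{1-k\beta-kb+(k-1)a\}$. The expression obtained in (6) is concave in $s^2$ and affine in $k$, so the minimax theorem gives

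$$F_\theta(r)=\min_{1\le k\le2}\Big\{1-k\beta+\frac{k(k-1-\theta)_+}{1+\theta}\,r\Big\}. \tag{7}$$

In particular, $F_0(r)>1-2\beta=F_1(r)$. If $(1+\theta)\beta>1$, then $F_\theta<0$, and we set $r_\theta(\beta)=\infty$. If $(1+\theta)\beta<1$, then $F_\theta(r)$ has the sign of $r-r_\theta(\beta)$, where

$$r_\theta(\beta)=\begin{cases}\dfrac{1+\theta}{1-\theta}\Big(\beta-\dfrac12\Big),&\beta\le\dfrac{3-\theta}4,\\[2mm] \dfrac{\big(1-\sqrt{1-(1+\theta)\beta}\big)^2}{1+\theta},&\beta>\dfrac{3-\theta}4.\end{cases} \tag{8}$$

The case $\theta=0$ is the white-noise boundary.

Next we describe the quantizers. Call $\{q_n\}$ *regular* if

$$\tau_j(I)=\lim_{n\to\infty}\frac{-\log\operatorname{Leb}\{x\in I:q_n(\lambda_nx)=j\}}{\log n}\in[0,\infty]$$

exists for every $j\in\mathcal X$ and every open interval $I$ with rational endpoints. Its *profile* is the family $\tau_j(x)=\sup_{I\ni x}\tau_j(I)$. These functions are lower semicontinuous and satisfy $\min_j\tau_j(x)=0$. If the thresholds are distinct fixed multiples of $\lambda_n$, then $\tau_j$ is zero on the closure of the rescaled $j$th cell and infinite elsewhere.

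By diagonalization, every subsequence of quantizers has a regular further subsequence. Our proofs hold along subsequences, so regularity is no restriction in impossibility results.

For a pattern $y\in\mathcal X^{\mathbb Z}$, put $T_y(x)=\sum_t\tau_{y_t}(x_t)$ and

$$\begin{aligned}a(y)&=\min_{x\in\ell^2}\{\|x\|^2+T_y(x)\},\\ b(y)&=\min_{x\in\ell^2}\{\|x-\sqrt r\,e_0\|^2+T_y(x)\}.\end{aligned} \tag{9}$$

These are the costs of the pattern without and with a signal at the origin. The minima exist by weak lower semicontinuity, and they are finite or infinite together. We use the notation $T_y$ for finite patterns as well. Let

$$\mathcal E=\sup\{\Phi(a(y),b(y)):b(y)<\infty\}. \tag{10}$$

Some pattern has $T_y(\sqrt r\,e_0)=0$, so $\mathcal E\ge1-2\beta$.

We need two tools. The first is Laplace's method (cf. [11, Ch. 4]).

*Lemma 3.1:* Let $\{q_n\}$ be regular, let $\eta\sim N(0,\Gamma)$ be nondegenerate of fixed dimension, and let $z_n\to z$. Then $-\log\mathsf P[q_n(\eta+\lambda_nz_n)=y]/\log n$ tends to

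$$J=\min_x\{(x-z)^\top\Gamma^{-1}(x-z)+T_y(x)\}.$$

*Proof:* Denote the quadratic term by $U(x)$. The density of $\eta/\lambda_n+z_n$ is $n^{-U(x)+o(1)}$, uniformly on compact sets. Integrating over a small rational box around a minimizer bounds the probability from below. For $J'<J$, every point lies in a rational box $\prod I_t$ on which $\inf U+\sum\tau_{y_t}(I_t)>J'$. Cover a large ball by finitely many such boxes, and use the Gaussian tail outside it. ∎

The second is the Gaussian Hölder inequality of Chen, Dafnis and Paouris [12, Thm 1]. Suppose that centered jointly Gaussian vectors $G_1,\dots,G_N$ have joint covariance at most $p\operatorname{diag}(\operatorname{Cov}G_1,\dots,\operatorname{Cov}G_N)$, with $p\ge1$. Then for measurable $h_i\ge0$,

$$\mathsf E\prod_ih_i(G_i)\le\prod_i\big(\mathsf E\,h_i(G_i)^p\big)^{1/p}. \tag{11}$$

By conditioning and Jensen's inequality, (11) also holds when each $h_i$ depends on an extra variable, provided these variables are independent of one another and of $(G_i)$.

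*Theorem 3.1:* For every regular sequence of quantizers, the number $\mathcal E$ in (10) gives the rate.

*Proof:* Attainability is proved in Sec. IV. Here we show that $\mathcal E$ bounds the rate. We give the detector side information that makes widely spaced windows independent, and then show that it does not help.

*Step 1: Splitting the noise.* Fix $m\ge0$ and $0<\delta<1$. Put $W=\{-m,\dots,m\}$ and $\Gamma=(1-\delta)\Omega_W^{-1}$. For $M>2m$, let $V$ be the union of the windows $W+iM$, $i\in\mathbb Z$.

Approximating $1/w$ uniformly by trigonometric polynomials shows that $\Omega_V-\bigoplus_i\Omega_W\to0$ in operator norm as $M\to\infty$. We may thus fix $M$ such that

$$\textstyle\bigoplus_i\Gamma\ \preceq\ (1-\delta/2)\,\Omega_V^{-1}\ \preceq\ (1-\delta/2)\,\Sigma,$$

where matrices are padded with zeros. The second inequality holds because $z^\top\Omega_V^{-1}z$ is the supremum of $2z^\top x-\|x\|^2$ over $x$ supported in $V$, while $z^\top\Sigma z$ is the unrestricted supremum.

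Hence we can write $\xi=\eta+\zeta$ with independent Gaussian summands. The sequence $\eta$ vanishes off $V$ and has i.i.d. $N(0,\Gamma)$ windows. The covariance of $\zeta$ lies between $\delta\Sigma/2$ and $\Sigma$, so its windows satisfy (11) with $p=2\kappa/\delta$.

*Step 2: Inserting the signals in stages.* For $0\le j\le M$, let $P^j$ be the law of the data when only the signals in the residue classes $1,\dots,j$ modulo $M$ are kept. Thus $P^0$ is the null and $P^M$ is the alternative.

To compare $P^{j-1}$ with $P^j$, center the windows on class $j$ and set $B_t=0$ outside $\{1,\dots,n\}$. Reveal $\zeta$, the signals of the earlier classes, and the quantized values on any window that overhangs the sample.

Given $\zeta$ and the earlier signals, the data outside the windows are determined and the windows are independent. At most $n$ windows have different laws under the two measures. These laws are $p_i$ and $\bar p_i=(1-\epsilon_n)p_i+\epsilon_np_i'$, where $p_i'$ has a signal at the center. Put

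$$\chi_i=\sum_y\frac{p_i(y)^2}{\bar p_i(y)}-1\le\frac{\epsilon_n}{1-\epsilon_n}\le2\epsilon_n .$$

Here and below $n$ is large. Data processing, (11), and the inequality $(1+\chi)^p\le1+2^p\chi$ on $[0,1]$ give

$$1+\chi^2(P^{j-1}\|P^j)\le\mathsf E\prod_i(1+\chi_i)\le\exp\Big(2^p\sum_i\mathsf E\chi_i\Big). \tag{12}$$

Also $\chi_i=\epsilon_n^2\sum_y(p_i'-p_i)^2/\bar p_i$. Separating the terms with $p_i'\le p_i$ from the others,

$$\chi_i\le2\epsilon_n^2+2\sum_y\min\Big\{\epsilon_np_i'(y),\ \frac{\epsilon_n^2p_i'(y)^2}{p_i(y)}\Big\}. \tag{13}$$

*Step 3: One window.* Let $G=\{z\in\mathbb R^W:z_t^2\le4(1-\Gamma_{tt})\text{ for all }t\}$. A window of $\zeta/\lambda_n$ lies outside $G$ with probability $O(n^{-4})$. It contains an earlier signal with probability $O(\epsilon_n)$. These events contribute $O(\epsilon_n^2)$ to $\mathsf E\chi_i$.

For $y\in\mathcal X^W$ and $z\in\mathbb R^W$ define, padding vectors with zeros,

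$$a(y,z)=\min_{x\in\mathbb R^W}\Big\{\frac{\|x-z\|^2}{1-\delta}+T_y(x)\Big\},\qquad b(y,z)=a(y,z+\sqrt r\,e_0).$$

Let $\mathcal E_{m,\delta}$ be the supremum of $\Phi(a(y,z),b(y,z))$ over $z\in G$ and patterns of finite cost. Since $G$ is compact and Lemma 3.1 allows any convergent sequence $z_n$, the sum in (13) is at most $n^{\mathcal E_{m,\delta}-1+o(1)}$ uniformly outside the two events above. Therefore

$$\sum_i\mathsf E\chi_i\le n^{\max\{1-2\beta,\ \mathcal E_{m,\delta}\}+o(1)}. \tag{14}$$

*Step 4: Removing the side information.* We claim that $\limsup_m\mathcal E_{m,1/m}\le\mathcal E$. Choose pairs $(y^m,z^m)$, with costs $a^m,b^m$, along which $\Phi(a^m,b^m)$ tends to this upper limit. If the limit is not $-\infty$, then $b^m$ is bounded.

Let $x^m$ attain $b^m$, and put $v^m=x^m-z^m-\sqrt r\,e_0$. Along a subsequence, $y^m\to y$ coordinatewise and $v^m\to v$ weakly. The supremum formula in Step 1 shows that $\Gamma_{tt}\to1$ for fixed $t$. Hence $z^m_t\to0$, and $x^m\to x:=v+\sqrt r\,e_0$ coordinatewise. Lower semicontinuity gives

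$$\liminf b^m\ge\|v\|^2+T_y(x)\ge b(y). \tag{15}$$

In particular $a(y)$ is finite. Let $u$ attain it, and fix $k$. As a competitor for $a^m$, take the vector equal to $u$ on $[-k,k]$ and to $x^m$ elsewhere. Its difference from $z^m$ is $v^m+d^m$, where $d^m$ is supported in $[-k,k]$ and tends to $d=(u-v)\mathbb 1_{[-k,k]}$. Thus

$$\limsup(a^m-b^m)\le2\langle v,d\rangle+\|d\|^2+\sum_{|t|\le k}\big[\tau_{y_t}(u_t)-\tau_{y_t}(x_t)\big].$$

As $k\to\infty$, the right side tends to $a(y)-\|v\|^2-T_y(x)\le a(y)-b(y)$. Since $\Phi(a,b)=1-\beta-b+\min\{0,a-b-\beta\}$, this and (15) prove the claim.

*Step 5: Conclusion.* Let $\mathcal E'>\mathcal E$. By (12), (14) and Step 4, there is a fixed $M$ such that

$$\log\big(1+\chi^2(P^{j-1}\|P^j)\big)\le n^{\mathcal E'}$$

for all $j\le M$ and all large $n$. If $\mathcal E'<0$, the total variation distance between $P^0$ and $P^M$ tends to zero.

In general, Cauchy–Schwarz gives $P^{j-1}(A)^2\le P^j(A)\exp(n^{\mathcal E'})$ for every event $A$. Apply this $M$ times to the acceptance region of a test with $\mathsf P_{\rm FA}\le1/2$. We obtain $-\log\mathsf P_{\rm MD}\le2^M(\log2+n^{\mathcal E'})$. ∎

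The same argument supplies the benchmark for quantizer design.

*Theorem 3.2:* For unquantized data, $F_0(\omega r)$ bounds the rate.

*Proof:* Use Steps 1 and 2 with $m=0$, replacing sums over $y$ by integrals. Now $p_i$ and $p_i'$ are normal densities of variance $(1-\delta)/\omega$ whose means differ by $\mu_n$. For $1\le k\le2$, the integral in (13) is at most

$$\epsilon_n^k\int (p_i')^kp_i^{1-k}=n^{-k\beta+k(k-1)\omega r/(1-\delta)}.$$

Minimize over $k$ using (7), let $\delta$ be small, and apply Step 5. ∎

The resulting boundary $r_0(\beta)/\omega$ is that of [8]. For white noise, finer rates are given in [5].

## IV. Adaptive Testing

Cut the data into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$, where $\ell\to\infty$ and $\ell=o(\log n)$. Let $f_0$ and $\bar f$ be the laws of one block under the null and the alternative. Let $\hat p$ be the empirical law of the blocks. We use Hoeffding's test [13] on the alphabet $\mathcal X^\ell$:

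$$\text{reject }\mathsf H_{0,n}\quad\text{if}\quad D(\hat p\|f_0)\ge\alpha_n, \tag{16}$$

where $D$ is the Kullback–Leibler divergence. The statistic depends only on the null law.

*Theorem 4.1:* Let $\{q_n\}$ be regular with $\mathcal E>0$. Suppose that $n\alpha_n/(\ell K^\ell\log n)\to\infty$, and that $n\alpha_n\le n^{\mathcal E'}$ for some $\mathcal E'<\mathcal E$. Then (16) satisfies

$$-\log\mathsf P_{\rm FA}(n)\ge(1-o(1))\frac{n\alpha_n}{\kappa\ell},\qquad-\log\mathsf P_{\rm MD}(n)\ge n^{\mathcal E-o(1)}.$$

*Proof:* The noise blocks satisfy (11) with $p=\kappa$. Let $f$ be the true block law and let $\pi\ll f$ be a type. Applying (11) to the function $(\pi/f)^{1/\kappa}$ of each quantized block gives $\mathsf P[\hat p=\pi]\le e^{-ND(\pi\|f)/\kappa}$. Hence, under either hypothesis,

$$\mathsf P[D(\hat p\|f)\ge\alpha]\le(N+1)^{K^\ell}e^{-N\alpha/\kappa}. \tag{17}$$

This proves the false alarm bound.

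Put $H^2=\sum(\sqrt{f_0}-\sqrt{\bar f})^2$. Squared Hellinger distance is at most divergence. So if $\alpha_n\le H^2/4$, the triangle inequality shows that acceptance forces $D(\hat p\|\bar f)\ge H^2/4$. By (17), it remains to prove $nH^2\ge n^{\mathcal E-o(1)}$.

Fix a pattern $y$ with $\Phi(a(y),b(y))>0$, and restrict it to $W=\{-m,\dots,m\}$. Write $f_0(y)$ and $\bar f(y)$ for the probabilities of this finite pattern. Write $f_1(y)$ for its probability when the only signal in $W$ is at the center. For large $n$,

$$\Delta:=\bar f(y)-f_0(y)\ge\epsilon_n\big[f_1(y)/2-|W|f_0(y)\big]. \tag{18}$$

If $\Delta>0$ and $\ell\ge|W|$, data processing gives

$$H^2\ge\tfrac18\min\{\Delta,\ \Delta^2/f_0(y)\}. \tag{19}$$

By Lemma 3.1 and (3), $f_0(y)=n^{-a_m+o(1)}$ and $f_1(y)=n^{-b_m+o(1)}$. Here $a_m,b_m$ are the minima (9) with $T_y$ summed only over $W$. Clearly $b_m\le b(y)$. Taking a weak limit of minimizers shows that $a_m\uparrow a(y)$.

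For large $m$ we therefore have $\Phi(a_m,b_m)>0$, which implies $a_m>b_m$. Now (18) and (19) give $nH^2\ge n^{\Phi(a_m,b_m)-o(1)}$. Let $m\to\infty$ and take the supremum over $y$. ∎

Choosing $\alpha_n=n^{\mathcal E'-1}$ with $\mathcal E'$ close to $\mathcal E$ completes the proof of Thm 3.1. The choice $n\alpha_n=\ell K^\ell\log^2n$ uses neither $\beta$ nor $r$, and is consistent whenever $\mathcal E>0$.

## V. Detection with Few Levels

### A. Three Levels

Our first result shows that coarse knowledge of the neighboring samples is enough.

*Theorem 5.1:* For every $w,\beta,r$ there is $c>0$ such that $F_0(\omega r)$ gives the rate for the three-level quantizer with thresholds $0$ and $c\lambda_n$. It therefore also gives the unquantized rate.

*Proof:* Let $s$ attain the maximum defining $F_0(\omega r)$. It is positive because $F_0>1-2\beta$. Put $c=s/\sqrt\omega$. Take the pattern with the top level at the origin, the middle level at the other sites where $\omega_t>0$, and the bottom level elsewhere.

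If $T_y(x)<\infty$, then $x_0\ge c$ and $\omega_tx_t\ge0$ for all $t$. Hence $\langle x,e_0\rangle\ge\omega c$, and Cauchy–Schwarz gives $a(y)\ge\omega c^2=s^2$.

The vector $x=\max\{c,\sqrt r\}e_0$ has $T_y(x)=0$, so $b(y)\le(s-\sqrt{\omega r})_+^2$. Thus $\mathcal E\ge F_0(\omega r)$. Apply Thms 3.1 and 3.2. ∎

Taking $s=1$ gives the thresholds $0$ and $\sqrt{2\log n/\omega}$, which depend only on the null. With these, (16) is consistent whenever $\omega r>(1-\sqrt{1-\beta})^2$. This is the unquantized boundary for all $\beta\ge3/4$ at once.

### B. Two Levels

Let $\mathcal E_2$ be the supremum of (10) over all binary profiles. By passing to subsequences, $\mathcal E_2$ bounds the rate for every sequence of binary quantizers.

*Theorem 5.2:*

1) For every $w$,
$$F_0(r)\le\mathcal E_2\le\max\{F_0(r),\,F_{1/(4\omega)}(\omega r)\}.$$
2) If $\omega_t\le0$ for all $t\ne0$, that is, if all partial correlations are nonnegative, then $\mathcal E_2=F_0(r)$. This includes $\gamma_t=\varphi^{|t|}$ with $0\le\varphi<1$.
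3) If $\gamma_t=(-\varphi)^{|t|}$ with $0<\varphi<1$, then
$$\mathcal E_2=\max\{F_0(r),F_\theta(\omega r)\},\qquad\omega=\frac{1+\varphi^2}{1-\varphi^2},\quad\theta=\frac{2(1-\varphi)}{(1+\varphi)^3}.$$

The lower bound in 1) and the values in 2) and 3) are achieved by single thresholds.

The proof rests on a dichotomy. In a binary pattern, either the symbol at the origin occurs again, or all other symbols are equal. The next lemma measures the price of a repetition. Put $T_y'(v)=\sum_{t\ne0}\tau_{y_t}(v_t)$, and let

$$g(y)=\min_{v\in\ell^2}\{\|v\|^2+T_y'(v)\}$$

be the cost of the pattern with its center erased.

*Lemma 5.1:* If $\theta>0$, $b(y)<\infty$ and $a(y)\le(1+1/\theta)g(y)$, then $\Phi(a(y),b(y))\le F_\theta(\omega r)$.

*Proof:* Let $x$ attain $b(y)$. Write $x-\sqrt r\,e_0=v+d\,e_0/\sqrt\omega$ with $v\perp e_0$. Since $v=x$ off the origin, $g':=\|v\|^2+T_y(x)\ge g(y)$. Moreover,

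$$b(y)=g'+d^2,\qquad a(y)\le g'+(d+\sqrt{\omega r})^2.$$

Put $s=\sqrt{(a(y)-g')_+}$. Then $|d|\ge(s-\sqrt{\omega r})_+$ and $g'\ge\theta s^2$. Hence $\Phi(a(y),b(y))\le\Phi(s^2,d^2)-g'\le F_\theta(\omega r)$. ∎

*Proof of Theorem 5.2:*

*Lower bounds.* Use the threshold $s\lambda_n$ and the pattern that exceeds it only at the origin. By (4), $a(y)\ge s^2$. The vector $\sqrt r\,e_0+(s-\sqrt r)_+\gamma$ shows that $b(y)\le(s-\sqrt r)_+^2$. Optimizing $s$ gives $F_0(r)$.

For 3), use the threshold $c\lambda_n$, $c\ge0$, and the pattern that exceeds it exactly at $-1,0,1$. Put

$$L=\frac{(1+\varphi)^2}{1+\varphi^2},\qquad s=\sqrt\omega\,Lc,\qquad\text{so that}\quad\frac{2c^2}{1+\varphi^2}=\theta s^2.$$

If $T_y(x)<\infty$, the projection of $x$ on $e_0$ has coefficient

$$x_0+\frac{\varphi(x_1+x_{-1})}{1+\varphi^2}\ge Lc.$$

By (4), the orthogonal part has squared norm at least $(x_1+x_{-1})^2/(2+2\varphi^2)\ge\theta s^2$. Thus $a(y)\ge\theta s^2+s^2$.

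The minimal extension $v$ of $v_{\pm1}=c$ satisfies $v\perp e_0$, $\|v\|^2=\theta s^2$, $v_0=(1-L)c$ and $|v_t|\le c$. The vector $v+\max\{Lc,\sqrt r\}e_0$ gives $b(y)\le\theta s^2+(s-\sqrt{\omega r})_+^2$. Optimizing $c$ gives $F_\theta(\omega r)$.

For the upper bounds, fix a binary profile and a pattern with $b(y)<\infty$.

*The central symbol is not repeated.* Label the symbols so that $y_0=1$ and $y_t=0$ for $t\neq0$. Let $x$ attain $b(y)$. Since $x_t\to0$ and $\tau_0(x_t)\to0$, we have $\tau_0(0)=0$.

Let $z$ minimize $z^2+\tau_1(z)$. On $(-|z|,|z|)$ we must have $\tau_1>0$, and hence $\tau_0=0$. As $|\gamma_t|<1$ for $t\ne0$, the vector $z\gamma$ gives

$$a(y)\le z^2+\tau_1(z)\le x_0^2+\tau_1(x_0).$$

By (4), $b(y)\ge(x_0-\sqrt r)^2+\tau_1(x_0)$. The triangle inequality in the plane yields $\sqrt{a(y)}\le\sqrt{b(y)}+\sqrt r$. Taking $s=\sqrt{a(y)}$ in (6) gives $\Phi(a(y),b(y))\le F_0(r)$.

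From now on the central symbol is repeated, and $v$ attains $g(y)$.

*Part 1.* Since $v_0$ is unconstrained, $v\perp e_0$. Choose $j\ne0$ with $y_j=y_0$ and replace $v_0$ by $v_j$. The squared norm rises by $\omega(v_j-v_0)^2\le4\omega\|v\|^2$. The new vector has $T_y\le2T_y'(v)$. So $a(y)\le(1+4\omega)g(y)$, and Lemma 5.1 applies.

For the other two parts, label the symbols so that $\tau_0(0)=0$. If also $\tau_1(0)=0$, then $a(y)=0$ and $\Phi\le1-2\beta$. Otherwise, let $I$ be the closure of the largest open interval around $0$ on which $\tau_1>0$. Then $\tau_0=0$ on $I$, and both functions vanish at the finite endpoints of $I$.

*Part 2.* Fejér's theorem and the sign assumption give $\sum_t\omega_t=1/w(0)$, with absolute convergence. The norm is therefore a Dirichlet form:

$$\|x\|^2=\frac12\sum_{s\ne t}|\omega_{s-t}|(x_s-x_t)^2+\frac1{w(0)}\sum_tx_t^2.$$

Clipping all coordinates to an interval containing $0$ cannot increase it. By uniqueness, the minimal extension of values in such an interval stays in that interval. Clipping to $I$ does not increase $T_y'$ either, so we may assume that $v$ takes values in $I$. If $y_0=0$, this gives $a(y)\le g(y)$.

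Let $y_0=1$. The set $S=\{t\ne0:y_t=1\}$ is nonempty. It is finite because $v_t\to0$ and $\tau_1$ is bounded away from zero near $0$. Write $\mathsf E[\xi_0\mid\xi_S]=h^\top\xi_S$ and $\sigma^2=\operatorname{Var}(\xi_0\mid\xi_S)$.

Applied to $[0,1]$, the property of minimal extensions gives $h_t\ge0$, $\sum h_t\le1$ and $\gamma_t\ge0$. Choose $j\in S$ with $\gamma_j$ largest. Then $\sigma^2=1-\sum_Sh_t\gamma_t\ge1-\gamma_j$, so

$$\operatorname{Var}(\xi_j-h^\top\xi_S)=2(1-\gamma_j)-\sigma^2\le\sigma^2.$$

Let $u$ be the minimal extension of $u_S=v_S$, $u_0=v_j$. By (3) and (4),

$$\|u\|^2\le\|v\|^2+(v_j-h^\top v_S)^2/\sigma^2\le2\|v\|^2.$$

Since $u$ takes values in $I$, we also have $T_y(u)\le2T_y'(v)$. Hence $a(y)\le2g(y)$ in both cases, and Lemma 5.1 gives $\Phi\le1-2\beta<F_0(r)$.

*Part 3.* The sequence $(-1)^t\xi_t$ samples an Ornstein–Uhlenbeck process with covariance $\varphi^{|t|}$. Its energy is

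$$\mathcal I(f)=\frac1{2\vartheta}\int_{\mathbb R}(f'^2+\vartheta^2f^2),\qquad\vartheta=\log(1/\varphi).$$

Facts (3) and (4) hold for $\mathcal I$ at real times, and $\|x\|^2$ is the least energy of an interpolant of $(-1)^tx_t$. Let $f$ be this interpolant for $v$.

Let $R\le\infty$ be the distance from $0$ to the nearer endpoint of $I$. Mark a real $t$ with $|t|\ge1$ if $|f(t)|\ge R$, or if $t$ is an integer with $y_t=1$. Let $t_-<0<t_+$ be the marked points nearest the origin, taken infinite if absent. If both are infinite, then $y\equiv0$ and $a(y)=0$.

Otherwise, put $p_\pm=|f(t_\pm)|$ at the finite ones. There is a number $z$ with

$$|z|\le\min\{R,p_-,p_+\},\qquad\tau_{y_0}(z)\le T_y'(v),$$

where absent terms are omitted. If $y_0=0$, take $z=0$. If $y_0=1$ and $\min p_\pm\ge R$, take the nearer endpoint of $I$. In the remaining case, the point attaining $\min p_\pm$ is an integer $j$ with $y_j=1$, and we take $z=v_j$.

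On $(t_-,t_+)$, replace $f$ by the function of least energy with the same boundary values and value $z$ at $0$. If $(0,t_+)$ contains an integer, then $t_+=\infty$ or, by continuity, $p_+\le R$. The maximum principle for $f''=\vartheta^2f$ then keeps the new function in $[-R,R]$ on that interval. The same holds on the left.

The corresponding sequence $u$ therefore has $T_y(u)\le2T_y'(v)$ and

$$\|u\|^2\le\|v\|^2+(z-\hat f)^2/\sigma^2.$$

Here $\hat f$ and $\sigma^2$ are the conditional mean and variance of the process at $0$ given the values $f(t_\pm)$.

Put $\psi_\pm=\varphi^{|t_\pm|}\le\varphi$. If only one of $t_\pm$ is finite, then (4) gives

$$\frac{(z-\hat f)^2}{\sigma^2}\le\frac{(1+\psi_\pm)^2p_\pm^2}{1-\psi_\pm^2}\le\frac{\|v\|^2}{\theta_1},\qquad\theta_1=\frac{1-\varphi}{1+\varphi}.$$

If both are finite, then $\hat f=h_-f(t_-)+h_+f(t_+)$ with $h_\pm\ge0$, and

$$h_-+h_+=\frac{\psi_-+\psi_+}{1+\psi_-\psi_+}\le1,\qquad\sigma^2=\frac{(1-\psi_-^2)(1-\psi_+^2)}{1-\psi_-^2\psi_+^2}.$$

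It follows that

$$|z-\hat f|\le\min p_\pm+h_-p_-+h_+p_+\le\tfrac12(1+h_-+h_+)(p_-+p_+).$$

By (4), $(p_-+p_+)^2\le2(1+\psi_-\psi_+)\|v\|^2$. Hence

$$\frac{(z-\hat f)^2}{\sigma^2}\le\frac{(1+\psi_-)(1+\psi_+)(1-\psi_-\psi_+)}{2(1-\psi_-)(1-\psi_+)}\|v\|^2\le\frac{\|v\|^2}\theta,$$

because the fraction increases in each of $\psi_\pm$.

Since $\theta_1<1$, Lemma 5.1 applies with $\min\{\theta,\theta_1\}$. If $\theta\le\theta_1$, we are done. Otherwise $\varphi<\sqrt2-1$, so $\theta_1>\varphi^2$. For $1\le k\le2$ we have $(k-1-\varphi^2)_+\le(k-1)(1-\varphi^2)$. Thus (7) gives

$$F_{\theta_1}(\omega r)\le F_{\varphi^2}(\omega r)\le F_0(r). \tag{20}$$

This completes the proof. ∎

*Corollary 5.1:* If the noise is not white, then for every $\beta$ there is an interval of values of $r$ on which three levels allow consistent detection, while $\mathsf P_e(n)\to1$ for every sequence of binary quantizers. If $\beta>4\omega/(4\omega+1)$, this holds on the whole interval $r_0(\beta)/\omega<r<r_0(\beta)$.

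*Proof:* By (6) and $F_0>1-2\beta$, we have $F_\theta<F_0$ for $\theta>0$. At $r=r_0(\beta)/\omega$, the upper bound in Thm 5.2(1) is therefore negative. By continuity it stays negative for slightly larger $r$, where Thm 5.1 gives consistency. If $\beta>4\omega/(4\omega+1)$, then $F_{1/(4\omega)}$ is negative everywhere. ∎

### C. Fixed Quantizers

If $q_n$ does not depend on $n$, every symbol of positive probability has $\tau_j(0)=0$. Thus $a(y)=0$ whenever it is finite, and $\mathcal E=1-2\beta<0$. The impossibility found in [6] for $\beta>1/2$ therefore extends to every continuous positive spectrum. A spectral gap removes it.

*Theorem 5.3:* Let $w$ be continuous and vanish on an interval. Fix the thresholds $0$ and $c>0$, and let $\mu_n\ge c$ be arbitrary, possibly constant. Then $-\log\mathsf P_e(n)=n^{1-\beta+o(1)}$.

*Proof:* The event that no signal occurs gives $\mathsf P_e(n)\ge(1-\epsilon_n)^n$.

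For the other direction, let $m=\lceil(\log n)^{1/3}\rceil$, $W=\{-m,\dots,m\}$ and $\ell=|W|$. Choose a smooth even function supported where $w=0$, with Fourier coefficients $h_t$ and $h_0=1$. On the support of $w$, its partial Fourier sum equals minus the remainder. Hence $\operatorname{Var}(\sum_Wh_t\xi_t)=O(m^{-6})$.

Use the pattern of Thm 5.1 on $W$, with $h_t$ in place of $\omega_t$. Under the null it forces $\sum_Wh_t\xi_t>c$. So $f_0(y)\le e^{-c'\log^2n}$ for some $c'>0$.

Let $\lambda_{\min}\le1$ be the least eigenvalue of $\Sigma_W$, and take an arc $A$ on which $w$ is bounded away from zero. Lagrange interpolation at $\ell$ equally spaced points of $A$, averaged over their shifts, gives

$$\max_{|z|=1}|P(z)|\le\ell^{O(\ell)}\|P\|_{L^2(A)}$$

for polynomials of degree below $\ell$. It follows that $\lambda_{\min}\ge\ell^{-O(\ell)}$.

With a signal at the center, the pattern occurs whenever $\xi_W$ lies in a certain open cube with a vertex at $0$ and side $\min\{c,1\}\sqrt{\lambda_{\min}}$. Since $\det\Sigma_W\le1$, the density on that cube is at least $(2\pi e)^{-\ell/2}$. Therefore $f_1(y)\ge\ell^{-O(\ell^2)}=n^{-o(1)}$.

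Now (18) and (19) give $H^2\ge n^{-\beta-o(1)}$. The bound (17) holds with $\max w/\lambda_{\min}=n^{o(1)}$ in place of $\kappa$. Apply (16) with $\alpha_n=H^2/4$. ∎

## VI. Numerical Example

We evaluate the boundaries for $\gamma_t=(\pm0.8)^{|t|}$. Both noises have $\omega=41/9$, and hence the same unquantized boundary. By Thm 5.2, the best one-bit boundary is $r_0(\beta)$ for the positive sign. For the negative sign it is $\min\{r_0(\beta),r_\theta(\beta)/\omega\}$, with $\theta\approx0.0686$ and $\beta\ne1/(1+\theta)$. The table lists the critical values of $r$ computed from (8).

| $\beta$ | Unquantized or three levels | One bit, $+0.8$ | One bit, $-0.8$ |
|---|---|---|---|
| 0.60 | 0.022 | 0.100 | 0.025 |
| 0.75 | 0.055 | 0.250 | 0.063 |
| 0.90 | 0.103 | 0.468 | 0.133 |
| 0.95 | 0.132 | 0.603 | 0.603 |

At $\beta=0.6$, dropping the third level costs 6.6 dB for one sign and 0.6 dB for the other. For the negative sign, the boundary jumps from about $0.205$ to about $0.557$ at $\beta=1/(1+\theta)\approx0.936$. Beyond that point, the informative triples of exceedances are too rare to appear.

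By (8) and (20), negative correlation improves the one-bit boundary for some $\beta$ exactly when $\theta<\varphi^2$. This means that $\varphi$ exceeds approximately $0.521$.

## VII. Conclusions

For continuous positive spectra, the smallest alphabet that preserves the sparse detection boundary has two letters in white noise and three in every other case. A divergence test on short blocks attains the boundary of each quantizer using only the null law.

Our impossibility results concern one quantizer applied to every sample, as in [6]. The rates are determined up to factors $n^{o(1)}$, which may matter at practical sample sizes, and finding those factors is a natural next step. Two other questions remain. One is whether a single threshold is the best binary quantizer for every spectrum. The other is whether a fixed binary quantizer can pass $\beta=1/2$ in oversampled noise.

## References

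[1] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, pp. 47–69, 1997.

[2] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, pp. 962–994, 2004.

[3] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inform. Theory*, vol. 60, no. 4, pp. 2217–2232, 2014.

[4] S. Kotekal, "Statistical limits of sparse mixture detection," *Electron. J. Statist.*, vol. 16, no. 2, pp. 4982–5018, 2022.

[5] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detecting sparse mixtures: Rate of decay of error probability," arXiv:1509.07566.

[6] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detection of sparse mixtures: The finite alphabet case," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2016.

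[7] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Sparse Gaussian mixture detection: Low complexity, high performance tests via quantization," in *Proc. IEEE Int. Symp. Inform. Theory*, 2017.

[8] P. Hall and J. Jin, "Innovated higher criticism for detecting sparse signals in correlated noise," *Ann. Statist.*, vol. 38, no. 3, pp. 1686–1732, 2010.

[9] P. Willett, P. F. Swaszek, and R. S. Blum, "The good, bad and ugly: Distributed detection of a known signal in dependent Gaussian noise," *IEEE Trans. Signal Process.*, vol. 48, no. 12, pp. 3266–3279, 2000.

[10] J. Villard, P. Bianchi, E. Moulines, and P. Piantanida, "High-rate quantization for the Neyman-Pearson detection of hidden Markov processes," arXiv:1003.2914.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[12] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, pp. 643–689, 2015.

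[13] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, no. 2, pp. 369–401, 1965.
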